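# Matrix Inversions Versus Iterations in Quadratically Constrained Convex Minimization: A Lower Bound

Claude

*Autonomous unpublished manuscript*

The dual gradient projection algorithm of Beck and Teboulle inverts its matrices once and afterwards uses only matrix-vector products. We study how much can be gained by inverting the individual constraint matrices, for m normalized ellipsoidal constraints with spectra in [1, κ] and unrestricted dimension. A method may use r fixed shifted inverses of each matrix, makes one product per constraint in each iteration, and may also read m/κ matrices in full. For m ≥ κ, every such method needs $\kappa^{1/(8r+7)}$ iterations, up to a logarithmic factor, to reach constant accuracy. With the single unshifted inverse the exponent is 1/8. These exponents are attained when r and the accuracy are fixed and $\kappa^5\le m\le\kappa^{O(1)}$.

*Key words:* quadratic constraints; matrix-vector complexity; lower bounds; preprocessing; working sets

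**1. Introduction.** A common way to make the iterations of an algorithm cheap is to do the expensive linear algebra beforehand. Beck and Teboulle [1] followed this plan for minimizing a strictly convex quadratic function over an intersection of ellipsoids. Their dual gradient projection (DGP) algorithm multiplies by precomputed inverses, and they proved that it converges linearly. Their rate comes from a compactness argument and is not expressed through the conditioning of the data. It is therefore natural to ask how fast *any* algorithm built on this plan can be.

Let the matrices have spectra in [1, κ]. Accelerated methods need about $\sqrt\kappa$ iterations (Nesterov [13, §2.3]). This order is optimal for one matrix accessed by products; see Nemirovski and Yudin [12], Braverman et al. [2], and Dereziński et al. [7]. Those lower bounds disappear once the hard matrix is inverted. More generally, an example with few constraints says nothing about a method that handles a small working set exactly.

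The closest results for many constraints are due to Carmon et al. [3, 4]. For the maximum of m convex L-smooth functions on the unit ball, with m large, they showed that about $m(L/\epsilon)^{1/3}$ evaluations are necessary and sufficient. Their lower bound hides a chain of nonquadratic functions among irrelevant ones. Quadratics are harder to hide, because a product $Qg$ computed now gives information about $Qx$ for every later point $x$.

In this paper we determine the exponent of κ for methods that combine shifted inverses $(Q_i+\sigma I)^{-1}$, randomization, and a working set. In the regime stated in the abstract, and up to logarithmic factors, the answer is as follows.

| Available besides $Q_i$ | Iterations |
|---|---|
| nothing | $\kappa^{1/7}$ |
| $Q_i^{-1}$, as in [1] | $\kappa^{1/8}$ |
| $(Q_i+\kappa^{7/15}I)^{-1}$ | $\kappa^{1/15}$ |
| the best r shifted inverses | $\kappa^{1/(8r+7)}$ |

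Our first task, carried out in §2, is to define the model and give an algorithm. It combines constraint sampling in the manner of Clarkson [6], Gaussian sketches (Johnson and Lindenstrauss [11]), and rational approximation. That inverses help in approximating a matrix square root is known from Druskin and Knizhnerman [8] and Hale et al. [9].

Our main result is the lower bound of §3, which covers every finite set of shifts. We borrow the hidden chain from [3] and the reduction to Krylov spaces from Chewi et al. [5]. Planted directions were used for query lower bounds by Simchowitz et al. [15], and second-moment estimates for sparse mixtures are classical (Ingster and Suslina [10]). The main new ingredient is a pair of spectral measures with very different means that adaptive rational Krylov spaces can hardly distinguish. Two elementary facts are left to an appendix.

The lower bound counts iterations, not the total number of products, and it requires a large dimension. It does not cover preprocessing that mixes the constraint matrices. The upper bound is polynomial in $1/\epsilon$ and does not count arithmetic other than products. No constant is optimized.

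**2. The model and an upper bound.** We consider

$$\text{(QCQP)}\qquad f^*=\min\{f_0(x):\ f_i(x)\le 0,\ i=1,\dots,m\},\qquad f_i(x)=x^TQ_ix+2b_i^Tx-c_i,\quad c_0=0 .$$

For $\kappa\ge2$, let $\mathcal C(\kappa,m)$ be the class of feasible instances, in any dimension, with

$$I\preceq Q_i\preceq\kappa I\ \ (i\ge0),\qquad \gamma_i:=c_i+b_i^TQ_i^{-1}b_i\le1\ \ (i\ge1),\qquad \|b_0\|\le\kappa,\qquad\|x^*\|\le1,$$

where $x^*$ is the solution. A point $x$ is an *ε-solution* if $f_0(x)\le f^*+\epsilon$ and $f_i(x)\le\epsilon$ for all $i\ge1$. We write $\|z\|_Q^2=z^TQz$, so that $f_i(x)+\gamma_i=\|x+Q_i^{-1}b_i\|_{Q_i}^2$.

**2.1. Sweeps, shifts, and inspections.** Fix a set $S\subset[0,\infty)$ of r shifts. A method is given κ, $Q_0$, and all $b_i,c_i$. It accesses the remaining data as follows.

- A *query* to constraint $i$ returns $Q_iv$ or $(Q_i+\sigma I)^{-1}v$, for a vector $v$ and a shift $\sigma\in S$ chosen by the method.
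- A *sweep* consists of one query to each constraint. These queries may all differ, but they are submitted together.
- An *inspection* reveals one matrix $Q_i$ in full. Inspections are made adaptively before, between, or after the sweeps.

A *(k,w)-method* is a measurable, possibly randomized, procedure that makes at most k sweeps and w inspections and returns a point. Its other computations are unrestricted.

REMARK 2.1. An iteration of DGP is a sweep with $S=\{0\}$ together with a solve with the redundant matrix $Q_0-\sum_i\beta_iQ_i$ of [1]. Our model does not supply the inverse of that matrix. If $\sum_i\beta_i\lambda_{\max}(Q_i)\le\lambda_{\min}(Q_0)/2$, the Neumann series performs the solve at a cost of one sweep per bit of accuracy.

Replace each shift by its nearest point in $[1,\kappa]$, list the results as $s_1\le\dots\le s_r$, and put $s_{r+1}=\kappa$. The complexity is governed by

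$$\Psi=\max\left\{s_1^{1/7},\ (s_2/s_1)^{1/8},\ \dots,\ (s_{r+1}/s_r)^{1/8}\right\}.\tag{1}$$

**2.2. A substitute for the square root.** Put $D=\lceil\Psi\rceil+1$ and $H=150(r+1)D$.

LEMMA 2.1. *There is a rational function $p$ such that $p(Q_i)v$ can be computed with $2D(r+1)$ queries and*

$$p(t)^2\le t\le H^2p(t)^2+D^3,\qquad 1\le t\le\kappa.\tag{2}$$

PROOF. Let φ be the polynomial of Lemma A.1. If $s_l=\kappa$, set $p_l(t)=t\phi(t/\kappa)/(2\sqrt\kappa)$. Otherwise $s_l$ comes from a shift $\sigma<\kappa$, and we set

$$p_l(t)=\frac14\phi\Big(\frac1{t+\sigma}\Big)\ \text{ if }\sigma<1,\qquad p_l(t)=\frac{\sqrt\sigma}4(1-y)\phi(1-y)\phi(y),\ \ y=\frac\sigma{t+\sigma},\ \text{ if }\sigma\ge1 .$$

In the last case Lemma A.1 gives

$$\frac{\sqrt t}{100}\min\{1,D\sqrt y\}\min\{1,D\sqrt{1-y}\}\le p_l(t)\le\sqrt t,$$

and one of the two minima equals 1. In all three cases, therefore,

$$\tfrac1{150}\min\{\sqrt t,\ D\sqrt{s_l},\ Dt/\sqrt{s_l}\}\le p_l(t)\le\sqrt t .$$

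Let $p$ be the average of $p_1,\dots,p_{r+1}$, and let $P=150(r+1)p(t)$. The first inequality in (2) is clear, and so is the second if $P\ge\sqrt t$. Suppose that $P<\sqrt t$. If $s_l\le t\le s_{l+1}$, then $P^2\ge D\sqrt{s_l}\cdot Dt/\sqrt{s_{l+1}}\ge t/D^2$. If $t\le s_1$, then $t\le P\sqrt{s_1}/D\le PD^{5/2}\le D^2P^2+D^3$. □

**2.3. A working set algorithm.** Let $0<\epsilon\le1$, $T=\lceil48H/\epsilon\rceil$, and $\Lambda=\lceil C\log((r+1)m\kappa/\epsilon)\rceil$, where C is a large absolute constant. We say that $x$ *violates* $i$ if $f_i(x)>\epsilon/2$.

**Algorithm for the level ℓ.** For each $i$, draw Λ independent standard Gaussian vectors $g$, compute $p(Q_i)g$, and define $U_i(z)=\Lambda^{-1}\sum_g(z^Tp(Q_i)g)^2$. Start with $W=\varnothing$ and $K=\{x:\|x\|\le1,\ f_0(x)\le\ell\}$. For $j=0,\dots,2T$:

1. Let $x$ be the point of least norm in K. Fail if K is empty.
2. Evaluate at $x$ the constraints in W and $\lceil\sqrt m\rceil$ freshly sampled uniform constraints. If any is violated, select one.
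3. If none was selected and $j\ge1$, select the first $i\notin W$ with $U_i(x-x^{j-1})>16$, if there is one. Fail if $x$ does not violate this $i$.
4. If $i$ was selected, add it to W, intersect K with $\{z:f_i(x)+\nabla f_i(x)^T(z-x)\le0\}$, and return to step 1.
5. Otherwise set $x^j=x$. With one sweep, find all constraints that $x^j$ violates and add them to W. Fail if there are more than $\Lambda\sqrt m$.

Return the average $\bar x$ of T points $x^j$ for which $j\ge1$ and $\|x^j-x^{j-1}\|^2\le1/T$.

THEOREM 2.1 (UPPER BOUND). *There is a (k,w)-method that finds an ε-solution of every instance in $\mathcal C(\kappa,m)$ with probability at least 2/3, where*

$$k=O\big((r+1)\Psi\Lambda(\Lambda+\epsilon^{-1})\big),\qquad w=O\big((r+1)^2\epsilon^{-4}\Lambda^2(\kappa^2+\kappa^{8/7}\sqrt m)\big).$$

*Each of its inspections can be replaced by a single product $Q_iv$.*

PROOF. The sets K decrease, so a later candidate $x'$ and an earlier candidate $x$ satisfy $\|x'\|^2\ge\|x\|^2+\|x'-x\|^2$. Hence $\sum_j\|x^j-x^{j-1}\|^2\le1$, and the T required points exist.

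Because $\|\nabla f_i\|^2\le4\kappa(f_i+1)$, each cut moves the candidate by a squared distance of at least $\epsilon^2/(24\kappa)$. Step 1 is thus executed at most $B=24\kappa/\epsilon^2+2T+2$ times. A run uses $O((r+1)D\Lambda+T)$ sweeps and $O(B^2+BT\Lambda\sqrt m)$ further products.

A candidate that violates more than $\Lambda\sqrt m$ constraints passes step 2 with probability at most $e^{-\Lambda}$. For a fixed $z$, the chi-square tail bound gives

$$\tfrac12\|p(Q_i)z\|^2\le U_i(z)\le2\|p(Q_i)z\|^2\tag{3}$$

except with probability $2e^{-\Lambda/16}$. To handle adaptivity, consider the run in which step 3 always skips $i$. Its test vectors are independent of $U_i$. The actual run agrees with it until step 3 selects $i$, after which $U_i$ is never used. Thus, except with probability $3mBe^{-\Lambda/16}$, step 5 never fails and (3) holds at every use. Assume this, and let $\ell\ge f^*$.

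Step 1 does not fail, because $x^*\in K$. If $i\notin W$, then $x^{j-1}$ does not violate $i$. If $x$ does not violate it either, then $\|x-x^{j-1}\|_{Q_i}^2\le6$, and so $U_i(x-x^{j-1})\le12$. Hence step 3 does not fail.

Clearly $f_0(\bar x)\le\ell$. A constraint $i$ is violated by at most one $x^j$, since it then enters W. If no averaged point violates it, then $f_i(\bar x)\le\epsilon/2$. Otherwise let $x^j$ be that point and put $z=x^j-x^{j-1}$. Step 3 ensures that $U_i(z)\le16$, so (2) and (3) give

$$\|z\|_{Q_i}^2\le32H^2+D^3/T\le(\epsilon T/8)^2 .$$

The point $\bar x-z/T$ is an average of points that do not violate $i$. Therefore

$$f_i(\bar x)\le\epsilon/2+2\sqrt{3/2}\,\epsilon/8+\epsilon^2/64\le\epsilon .$$

Finally, $f^*\in[-2\kappa,3\kappa]$. Run the algorithm at $\ell=3\kappa$, and then bisect this interval to length ε, checking each output with a sweep. This takes $O(\Lambda)$ runs, and a union bound completes the proof. □

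**3. The lower bound.** Fix an integer $k\ge1$. Let J be the set of powers of two in $[1,k]$, and put

$$\lambda=|J|,\qquad T=k+1,\qquad R=(200T)^2 .$$

(The symbol T is reused.) We first work with spectra in an interval $[1,\rho]$ that has no shift in its interior. There are two cases:

$$\text{(I)}\ \ S\subset[\rho,\infty),\ \ a=T;\qquad\qquad\text{(II)}\ \ S\subset[0,1]\cup[\rho,\infty),\ \ a=3000k^2\sqrt\lambda .$$

In both we set $\tau=Ra$ and assume that

$$\rho\ge3000^2\lambda k^2R^2a.\tag{4}$$

The right-hand side is of order $\lambda k^7$ in case (I) and $\lambda^{3/2}k^8$ in case (II).

**3.1. Preliminaries on rational functions.**

DEFINITION 3.1. A *k-step space* is a linear space of $\mathbb R^k$-valued rational functions built from the constants in at most k steps. Each step adjoins a function $\chi q$, where $q$ is already in the space and χ is a real rational function of degree one.

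This notion is invariant under the substitutions $t\mapsto\rho t$ and $t\mapsto1/t$. Let $\Pi=(-\infty,-1]\cup\{\infty\}$. For a rational function $q$, let $q^\flat$ be the unique rational function with poles only in Π such that $q^\flat(0)=0$ and $q-q^\flat$ has no pole in Π.

The next estimate is in the Frobenius norm. Deducing it from an operator norm bound would lose a factor $\sqrt k$, and with it the sharp exponents.

LEMMA 3.1. *There is a measure μ on $[1/(8k^2),1]$, with infinite support, mass at most $8k^2$, and $\int t\,d\mu\le1$, that has the following property. For every k-step space $\mathcal V$ and every $0\le x\le1/(16k^2)$, evaluation at $x$ on $\{q^\flat:q\in\mathcal V\}\subset L^2(\mu)$ has Frobenius norm at most $22kx\sqrt\lambda$.*

PROOF. For $j\in J$ put $\beta_j=j^2/(8k^2)$. Let $\omega_{j,x}$ be the harmonic measure at $x$ of the complement of $[\beta_j,1]$ in the Riemann sphere. The measure

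$$d\mu=\frac1\lambda\sum_{j\in J}\frac{\beta_j}{t^2}\,d\omega_{j,0}$$

has the stated support, mass, and first moment.

*A bound on the degree of minors.* Let $\mathcal O$ be the ring of real rational functions without poles in Π. If $\psi\in\mathcal O$ and χ has degree one, then $\psi\chi\in\mathbb R\chi+\mathcal O$. By induction on the steps, $\mathcal V+\mathcal O^k$ is closed under multiplication by $\mathcal O$, and in particular by $1/t$.

The space $\mathcal U=\{q^\flat/t:q\in\mathcal V\}$ has dimension at most k. For $\varphi=q^\flat/t$ we have $(q/t)^\flat=\varphi-\varphi(0)$. Hence $\mathcal U$ is invariant under $\mathsf B\varphi=(\varphi-\varphi(0))/t$. Taylor expansion gives the standard realization $\varphi(t)=E(I-t\mathsf B)^{-1}\varphi$, where E is evaluation at 0. For linear maps $X:\mathbb R^j\to\mathcal U$ and $Y:\mathbb R^k\to\mathbb R^j$,

$$F(t):=\det\big(YE(I-t\mathsf B)^{-1}X\big)=\pm\det\begin{pmatrix}I-t\mathsf B&X\\YE&0\end{pmatrix}\Big/\det(I-t\mathsf B).$$

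Both polynomials on the right have degree at most k. Thus F has at most k poles, counted with multiplicity. They lie in Π, as do the poles of all members of $\mathcal U$.

*A bound on the value of minors.* We use the Poisson–Jensen inequality (see Ransford [14]):

$$\log|F(x)|\le\int\log|F|\,d\omega_{j,x}+\sum_{\text{poles }z}G_j(x,z),$$

where $G_j$ is the Green function of the complement of $[\beta_j,1]$. A pole has the form $z=-1/c$ with $0\le c\le1$. The map $t\mapsto t/(1+ct)$ sends it to ∞ and sends $[\beta_j,1]$ to an interval with endpoint ratio at most $2\beta_j$. It sends $x$ to a point between 0 and that interval. The formula for the Green function of an interval now gives

$$G_j(x,z)\le\log\frac{1+\sqrt{2\beta_j}}{1-\sqrt{2\beta_j}}\le\frac{1.1\,j}k .$$

Since $x\le\beta_j/2$, Harnack's inequality gives $\omega_{j,x}\le3\omega_{j,0}$. By Jensen's inequality,

$$|F(x)|^{2/j}\le3e^{2.2}\int|F|^{2/j}\,d\omega_{j,0}.\tag{5}$$

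*Singular values.* Give $\mathcal U$ the norm $\|t\varphi\|_{L^2(\mu)}$, and let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\varphi\mapsto\varphi(x)$. Take $j\in J$ with $\varsigma_j>0$. Form X from the first $j$ right singular vectors $\varphi_1,\dots,\varphi_j$, and Y from the corresponding left ones. Then $|F(x)|\ge\varsigma_j^j$.

By the Hadamard and arithmetic-geometric mean inequalities, $|F|^{2/j}\le j^{-1}\sum_l|\varphi_l|^2$. Also $\int|\varphi_l|^2d\omega_{j,0}\le\lambda/\beta_j$. Thus (5) yields $\varsigma_j^2\le224\lambda k^2/j^2$, and

$$\sum_l\varsigma_l^2\le\sum_{j\in J}j\varsigma_j^2\le448\lambda k^2 .$$

As $q^\flat(x)=x\varphi(x)$, the lemma follows. □

**3.2. Two spectral measures.** Let $\nu_+$ be $a/\rho$ times the image of μ under $t\mapsto\rho t$. In case (II), let $\nu_-$ be $1/(64k^2)$ times the image of μ under $t\mapsto1/t$. In case (I), let $\nu_-=0$. Each has mass at most 1/8, and their supports lie in $[2\tau,\rho]$ and $[1,a/2]$, respectively. Define probability measures

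$$\nu=\nu_-+\nu_++R^{-1}\delta_\tau+z_0\delta_a,\qquad\nu'=\nu+\tfrac14(\delta_\tau-\delta_a),$$

where the normalizing weight $z_0$ is at least 1/2. The density $h=d\nu'/d\nu$ is positive and continuous on the support of ν. Moreover,

$$\int t\,d\nu\le3a,\qquad\nu'(\{\tau\})\ge\tfrac14 .\tag{6}$$

LEMMA 3.2. *Let $\mathcal V\subset L^2(\nu)$ be a k-step space whose members have poles only in $(-S)\cup\{\infty\}$. Then the quadratic form $\int|q|^2d(\nu'-\nu)$ on $\mathcal V$ has Frobenius norm at most 1/2.*

PROOF. Define $q_\pm$ by $q_+(\rho t)=(q(\rho t))^\flat$ and $q_-(1/t)=(q(1/t))^\flat$. Then $q=q_-+q_0+q_+$ with $q_0$ constant, and $q_-=0$ in case (I). Give $q_\pm$ the norm of $L^2(\nu_\pm)$.

By Lemma 3.1, the map $q_+\mapsto q_+(x)$ has Frobenius norm at most $22k\sqrt\lambda\,\tau/\sqrt{a\rho}$ for $0\le x\le\tau$. Likewise, $q_-\mapsto q_-(x)$ has Frobenius norm at most $176k^2\sqrt\lambda/a$ for $x\ge a$ in case (II). By (4) and the choice of $a$, both bounds are at most 1/16.

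Let $\|q\|_{L^2(\nu)}=1$, and let $b$ be the larger of the norms of $q_\pm$. Then $|q(a)|\le\sqrt2$, so $|q_0|\le\sqrt2+b/8$. Writing $q_\pm=q-q_0-q_\mp$ on the support of $\nu_\pm$ gives

$$b\le1+(\sqrt2+3b/16)/\sqrt8,$$

whence $b\le2$.

The map $\Delta q=q(\tau)-q(a)$ is a signed sum of four of the above evaluations, so $\|\Delta\|_F\le4\cdot2/16=1/2$. The quadratic form equals $\frac14\langle\Delta q,\,2q(a)+\Delta q\rangle$. Its Frobenius norm is therefore at most $\frac18(2\sqrt2+\frac12)<\frac12$. □

**3.3. Hiding a direction in one matrix.** From now on, limits are taken as $d\to\infty$ with all other parameters fixed. Let A be a $2d\times2d$ diagonal matrix whose entries lie in the support of ν and have empirical distribution tending to ν. Put $N=OAO^T$, with O Haar orthogonal. We consider two laws for a pair $(N,u)$.

- Under the *null law*, $u$ is a uniform unit vector independent of N.
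- Under the *planted law*, $u=y/\|y\|$, where $y$ given N is centered Gaussian with covariance $h(N)$.

The two laws have the same marginals. The planted law has a bounded density $\Gamma(N,u)$ with respect to the null law, and Γ is invariant under simultaneous rotations.

LEMMA 3.3. *Suppose that at most k adaptive queries are made to N, using auxiliary randomness independent of $(N,u)$. Let $\mathcal H$ consist of this randomness and the answers, and put $L=\mathbb E_0[\Gamma\mid\mathcal H,u]$, where $\mathbb E_0$ refers to the null law. Then there is a function X of $(\mathcal H,u)$ such that, uniformly over query strategies,*

$$0\le X\le L,\qquad\mathbb E_0X\ge1-o(1),\qquad\mathbb E_0X^2\le2 .$$

PROOF. Let the columns of V be an orthonormal basis, determined by $\mathcal H$, for the span of the queries and answers. Put $\Sigma=V^Th(N)V$. We first show that

$$\Pr(\|\Sigma-I\|_F\le0.6)\to1.\tag{7}$$

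Expose O only as needed. Before query $l$, the map $O^T$ has been exposed on the span of the earlier queries and answers, and it is a uniform isometry on the orthogonal complement. The image of the new component of the query can thus be generated by projecting and rescaling a fresh standard Gaussian vector $g_l$. In the coordinates of A, the answer is obtained by applying A or $(A+\sigma I)^{-1}$. By induction, the range of $O^TV$ lies in

$$\Big\{\textstyle\sum_{l=1}^kq_l(A)g_l:\ q\in\mathcal V\Big\}$$

for some random space $\mathcal V$ as in Lemma 3.2.

All such $\mathcal V$ lie in one finite-dimensional function space, because S is finite. For $v=\sum_lq_l(A)g_l$, the law of large numbers gives

$$\frac{\|v\|^2}{2d}\to\int|q|^2d\nu,\qquad\frac{v^Th(A)v}{2d}\to\int|q|^2d\nu'$$

in probability, uniformly on the unit sphere of that space. The first limit is positive definite, since ν has infinite support. Restriction to a subspace does not increase the Frobenius norm, so Lemma 3.2 proves (7).

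Given $\mathcal H$, the law of N is invariant under rotations that fix the columns of V. Therefore $L=p_1(\xi)/p_0(\xi)$, where $\xi=\sqrt{2d}\,V^Tu$ and $p_1,p_0$ are its planted and null densities given $\mathcal H$.

Under the planted law, condition on $(N,\mathcal H)$ and write $y=h(N)V\Sigma^{-1}\zeta+y'$. Here $\zeta=V^Ty$ has covariance Σ and is independent of $y'$, and $\|y'\|^2/(2d)\to1$ in probability. For fixed $y'$ with this ratio tending to 1, the map $\zeta\mapsto\xi=\sqrt{2d}\,\zeta/\|y\|$ tends to the identity in $C^1$ on bounded sets. The matrix Σ has order at most 2k and spectrum in $[\min h,\max h]$. A change of variables thus shows that the law of ξ is uniformly within $o(1)$ of $\mathcal N(0,\Sigma)$ in total variation. The same argument applies to the null law with $\Sigma=I$.

Let $n_0$ be the standard normal density. Let $n_1$ be the conditional expectation, given $\mathcal H$, of the $\mathcal N(0,\Sigma)$ density multiplied by the indicator of the event in (7). Then $\mathbb E\|p_j-n_j\|_1\to0$ for $j=0,1$. By convexity and a Gaussian integral,

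$$\int\frac{n_1^2}{n_0}\le\sup_{\|\Sigma-I\|_F\le0.6}\det\big(I-(\Sigma-I)^2\big)^{-1/2}\le(1-0.36)^{-1/2}<2 .$$

Now apply Lemma A.2 conditionally on $\mathcal H$. □

**3.4. A chain of hidden constraints.** Let $m\ge\rho$, and write $x=(x_0,\dots,x_T)$ with $x_j\in\mathbb R^d$. Draw independent vectors $e_0,\dots,e_T$ from $\mathcal N(0,I_d/d)$, and let $u_j$ be the unit vector along $(e_{j-1},-e_j)$. The constraint matrices are of three kinds.

- For each $j=1,\dots,T$ there is a *group* of $M=\lfloor(m-T-1)/T\rfloor$ matrices. Each acts as a matrix $N_i$ on $(x_{j-1},x_j)$ and as the identity elsewhere.
- For each $j=0,\dots,T$, one matrix equals $aI$ on block $j$ and the identity elsewhere.
- The remaining matrices equal I.

Given $e=(e_0,\dots,e_T)$, the $N_i$ are independent. With probability $\pi=2R/M$, a member $i$ of group $j$ is a *link*, and $N_i$ has density $\Gamma(\cdot,u_j)$ with respect to the law of N. Otherwise $N_i$ has the law of N. The problem is

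$$\min\{\|x\|^2-18a\,e_0^Tx_0:\ x^TQ_ix\le7a,\ i=1,\dots,m\}.\tag{8}$$

LEMMA 3.4. *With probability at least $0.99-o(1)$, every 7a-solution of (8) satisfies*

$$\|x_T\|\le4,\qquad e_T^Tx_T\ge\tfrac14 .\tag{9}$$

PROOF. By Chebyshev's inequality, every group has at least R links, except with probability $2T/R<0.01$. Condition on a choice of links for which this holds. All limits below are in probability.

The vector $(e_{j-1},e_j)$ is asymptotically orthogonal to $u_j$. Given $e$, the law of each $N_i$ in group $j$ is invariant under rotations fixing $u_j$. Hence, by (6),

$$e^TQ_ie\to2\int t\,d\nu+T-1\le7a-1 .$$

The other constraints also hold at $e$ with probability tending to one. Thus $f^*\le T+1-18a+o(1)$. Every 7a-solution therefore satisfies $e_0^Tx_0\ge\frac12-o(1)$. The constraints of the second kind give $\|x_j\|^2\le14$.

Take R links in group $j$, let $P_i$ project onto the τ-eigenspace of $N_i$, and put $z=(x_{j-1},x_j)$. Since $\tau\|P_iz\|^2\le14a$,

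$$|z^TP_iu_j|\le\sqrt{14/R}.$$

The component of $P_iu_j$ along $u_j$ tends to $\theta=\nu'(\{\tau\})\ge1/4$. The remaining components have norm at most 1/2. Given $e$, they are independent and rotationally invariant in $u_j^\perp$, so they are asymptotically orthogonal. The average of the R vectors $P_iu_j$ is thus within $1/(2\sqrt R)+o(1)$ of $\theta u_j$. Using $\|z\|^2\le28$, we obtain

$$|e_{j-1}^Tx_{j-1}-e_j^Tx_j|\le\frac{4\sqrt2(\sqrt{14}+\sqrt7)}{\sqrt R}+o(1)\le\frac{0.19}T+o(1).$$

Summing over $j$ proves (9). □

LEMMA 3.5. *If $m\ge\rho$ and $w\le m/\rho$, then the output of any (k,w)-method on (8) satisfies (9) with probability at most $0.01+o(1)$.*

PROOF. We may fix the random choices of the method. We compare the real experiment with an *ideal* one, in which the $N_i$ are initially independent copies of N, independent of $e$. Group $j$ is *opened* after the queries of sweep $j$ are submitted and before they are answered. At that moment its matrices are redrawn from their real law given $e$, conditioned on everything the method has seen of them.

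Group T is never opened. The ideal output is therefore independent of $e_T$ and satisfies (9) with probability $o(1)$. It remains to bound the total variation distance between the two laws of $e$ and the transcript. All expectations below refer to the ideal experiment.

For $i$ in group $j$, consider the queries to $N_i$ that are answered before the group is opened and before $i$ is inspected. Let $L_i$ be their likelihood ratio as in Lemma 3.3, with $u=u_j$. If $j=1$, there are no such queries, and we set $X_i=L_i=1$. If $j\ge2$, they are all submitted before group $j-1$ is opened. They then depend only on earlier answers about $N_i$ and on randomness independent of $(N_i,e_{j-1},e_j)$. Lemma 3.3 supplies a variable $X_i\le L_i$.

Condition on $e$ and reveal the answers one at a time. Each answer changes at most one of the running likelihood ratios, by a factor with conditional mean one. Hence $\mathbb EL_iL_{i'}=1$ for $i\ne i'$. It follows that $\mathbb E(X_i-1)(X_{i'}-1)\le o(1)$, and so

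$$\mathbb E\Big(\sum_i(X_i-1)\Big)^2\le m+o(1).\tag{10}$$

Given $e$ and a partial transcript, the matrices remain independent, each conditioned on its own answers. Once a group is open, its answers have the same conditional laws in both experiments. The density Z of the real law with respect to the ideal law is thus a product with one factor for each group member. Let $\mathcal I$ be the set of members inspected while their group is unopened. The factor is $1-\pi+\pi L_i$ for $i\notin\mathcal I$, and it is $1-\pi+\pi\Gamma(N_i,u_j)\ge1-\pi$ for $i\in\mathcal I$.

We have $\pi\le4RT/m\le1/2$ and $|\mathcal I|\le w$. Using $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we get

$$-\log Z\le\pi\Big|\sum_i(X_i-1)\Big|+\pi\Big(w\sum_iX_i^2\Big)^{1/2}+\pi^2\sum_i(1+X_i^2).$$

Put $\beta=4RT/\sqrt\rho$, which is at most 8/3000 by (4). By (10), the total variation distance satisfies

$$\mathbb E(1-Z)_+\le\pi\sqrt m+\pi\sqrt{2wm}+3\pi^2m+o(1)\le(1+\sqrt2)\beta+3\beta^2+o(1),$$

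and this is at most $0.01+o(1)$. □

**3.5. The main result.** It remains to place the construction in the worst gap left by the shifts.

THEOREM 3.1 (LOWER BOUND). *There is an absolute constant $c>0$ with the following property. Let S be any finite set of shifts, let $m\ge\kappa\ge2$ and $w\le m/\kappa$, and suppose that*

$$1\le k\le c\,\Psi/(\log\kappa)^{1/5}.$$

*Then for every (k,w)-method there is an instance in $\mathcal C(\kappa,m)$ on which it returns a 1-solution with probability at most 1/10. The instance is a Euclidean projection onto an intersection of concentric ellipsoids $x^TQ_ix\le1$.*

PROOF. If the maximum in (1) is attained by the first term, put $\alpha=1$ and $\rho=s_1$. Otherwise put $\alpha=s_l$ and $\rho=s_{l+1}/s_l$ for a maximizing $l$. For small $c$ we have $\rho>1$, and the shifts $S/\alpha$ fall under case (I) or case (II), respectively. Since $\lambda\le3\log\kappa$ and both 1/7 and 3/16 are less than 1/5, condition (4) holds when $c$ is small enough.

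In (8), substitute $x=\sqrt{7a\alpha}\,x'$ and divide all functions by $7a$. The constraints become $x'^T(\alpha Q_i)x'\le1$, and 7a-solutions become 1-solutions. A query to $\alpha Q_i$ with shift σ amounts to a query to $Q_i$ with shift $\sigma/\alpha$. The objective has matrix $\alpha I$ and $\|b_0\|=9\sqrt{a\alpha/7}\,\|e_0\|$, so the instance belongs to $\mathcal C(\kappa,m)$ with probability $1-o(1)$.

By Lemmas 3.4 and 3.5, the method succeeds with probability at most $0.02+o(1)$. Taking $d$ large and averaging gives the required instance. □

The first consequence limits any uniform version of the linear convergence theorem of [1].

COROLLARY 3.1. *Let $S=\{0\}$, $m\ge\kappa$, $0<q<1$, and $b\ge1$, with κ sufficiently large. Suppose that an algorithm uses one sweep per iteration and at most m/κ inspections. Suppose also that, for every k and every instance in $\mathcal C(\kappa,m)$, its kth iterate is a $\kappa^bq^k$-solution with probability at least 2/3. Then*

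$$q\ge1-O\big(b\,\kappa^{-1/8}(\log\kappa)^{6/5}\big).$$

PROOF. Here $\Psi=\kappa^{1/8}$. For the largest k allowed in Theorem 3.1 we must have $\kappa^bq^k>1$. Hence $1-q\le\log(1/q)<b\log\kappa/k$. □

The second consequence gives the value of each additional inversion.

COROLLARY 3.2. *Fix $\epsilon\in(0,1]$ and $b\ge5$. Let κ be sufficiently large, $\kappa^5\le m\le\kappa^b$, $w=\lfloor m/\kappa\rfloor$, and $r\le\log\kappa$. Up to factors polylogarithmic in κ, the number of sweeps needed to find ε-solutions on $\mathcal C(\kappa,m)$ with probability 2/3 is Ψ. The minimum of Ψ over sets of r shifts is $\kappa^{1/(8r+7)}$, attained by*

$$\sigma_l=\kappa^{(8l-1)/(8r+7)},\qquad l=1,\dots,r.$$

*In particular, order $\log\kappa/\log\log\kappa$ inversions per matrix are necessary and sufficient for a polylogarithmic number of sweeps.*

PROOF. In this range Theorem 2.1 uses $o(m/\kappa)$ inspections, so the first assertion follows from Theorems 2.1 and 3.1. By (1),

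$$\kappa=s_1\prod_{l=1}^r\frac{s_{l+1}}{s_l}\le\Psi^{8r+7},$$

with equality for the displayed shifts. Finally, $\kappa^{1/(8r+7)}$ is polylogarithmic exactly when $r=\Omega(\log\kappa/\log\log\kappa)$. □

**Appendix.** The following facts were used in Lemmas 2.1 and 3.3.

LEMMA A.1. *For each integer $D\ge1$ there is a polynomial φ of degree less than D such that*

$$\tfrac15\min\{D,y^{-1/2}\}\le\phi(y)\le2y^{-1/2},\qquad0<y\le1 .$$

PROOF. Write $y=\sin^2\theta$ with $0<\theta\le\pi/2$. The normalized Fejér kernel $F_l(y)=\sin^2(l\theta)/(l^2\sin^2\theta)$ is a polynomial of degree $l-1$ in $y$. It satisfies $0\le F_l\le\min\{1,1/(l^2y)\}$, and $F_l\ge2/5$ when $l\sqrt y\le1$. Take $\phi=\sum_{l=1}^DF_l$. Comparison with an integral gives the upper bound, and $\lfloor y^{-1/2}\rfloor\ge y^{-1/2}/2$ gives the lower bound. □

LEMMA A.2. *Let $p_0,p_1,n_0$ be probability densities with $n_0>0$, and let $n_1\ge0$ satisfy $\int n_1^2/n_0\le2$. On $\{p_0>0\}$ put $X=\min\{p_1,\ n_1,\ p_0n_1/n_0\}/p_0$. Then $X\le p_1/p_0$, $\int X^2p_0\le2$, and*

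$$\int Xp_0\ge1-\|p_1-n_1\|_1-\sqrt{2\|p_0-n_0\|_1}.$$

PROOF. We have $X^2p_0\le n_1^2/n_0$ and $Xp_0\ge\min\{p_1,n_1\}-(n_1/n_0)(n_0-p_0)_+$. Integrate, and apply the Cauchy–Schwarz inequality to the last term, using $(n_0-p_0)_+^2/n_0\le|n_0-p_0|$. □
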